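\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\tPi}{\widetilde{\Pi}}

\begin{document}

\title[A short analysis of the GFEM preconditioner for elasticity]
{A short proof of the Brannick--Cho condition number bound for linear elasticity on quasi-uniform meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{65F08, 65F10, 65N30}
\keywords{linear elasticity, preconditioning, auxiliary space, generalized finite elements}

\begin{abstract}
We give a short proof that the GFEM auxiliary space preconditioner of Brannick and Cho has a condition number bounded independently of the mesh size. The setting is pure traction elasticity with fixed Lam\'e coefficients $\mu>0$, $\lambda\ge0$, discretized by conforming linear elements on quasi-uniform simplicial meshes. The proof uses only calculus and linear algebra, and gives an explicit bound, linear in $\lambda/\mu$, in every dimension $d\ge2$.
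\end{abstract}

\maketitle

\section{Introduction}

The auxiliary space method~\cite{Nep,Xu} preconditions one discrete problem by means of another. Brannick and Cho~\cite{BC} used it to precondition linear elasticity by the scalar Laplacian on quadratic elements, passing through a space of the generalized finite element method (GFEM). They treat the pure traction problem on a convex polygon, with linear elements on a quasi-uniform mesh. Their main result, stated in~\cite[(12)]{BC} and the sentence after it, is that for fixed $\mu$ the preconditioned system has condition number $O(1+\lambda)$, uniformly in the mesh size.

Their proof expands a GFEM function in edge bubbles. It then passes from the gradient of this function to its $L_2$ norm, from there to the edge coefficients, and from these to the strain. This takes an interpolation estimate, an inverse inequality, a mass matrix equivalence and a proposition on symmetric matrices. The auxiliary space lemma, once its hypotheses are verified, and Korn's inequality complete the argument.

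We prove the same result, for the same preconditioner, with none of these tools. There are two steps.
\begin{enumerate}
\item On each element, the gradient of the GFEM function is $(2Zx-b)/h$, where $Z$ is the strain and $b$ is a constant vector. Both halves of the spectral equivalence can be read off by looking at this affine field on an inscribed ball.
\item The preconditioner is \emph{equal} to the inverse of the GFEM stiffness operator. The quadratic space cancels out, so nothing has to be estimated in it.
\end{enumerate}
The constant obtained is explicit and does not depend on the domain, which need not be convex or planar.

The construction is that of~\cite{BC}, and so is the expression of the GFEM function through the strain~\cite[Lemma~3.1]{BC}, which we rederive. Brannick and Cho attribute the underlying spectral equivalence and the description of the GFEM kernel to Cho and Zikatanov~\cite{CZ}. Measuring the interpolation error of a quadratic by its Hessian is classical in mesh adaptation~\cite{BS,Cao}. The identity in the second step, which we check directly, is a special case of the known variational formula for the inverse of an auxiliary space preconditioner; see, for example, \cite{Park,PX}. We know of no later simplification of the proof in~\cite{BC}. Our comparison is with that preprint. Of the journal article~\cite{BC2} we have seen only the abstract, which describes a construction with two auxiliary spaces.

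Section~2 fixes the discrete problem. The first step is carried out in section~3 and the second in section~4, which completes the proof. Section~5 is a supplement: it finds the exact condition number on a uniform mesh of the square and compares it with the experiments in~\cite{BC}.

\section{Linear Elasticity}

Let $\Omega\subset\mathbb{R}^d$, $d\ge2$, be a bounded connected polyhedral domain with a conforming simplicial mesh $\mathcal{T}_h$. The mesh is quasi-uniform with constant $\sigma$:
\begin{equation}\label{eq:mesh}
\text{each $T\in\mathcal{T}_h$ has diameter at most $h$ and contains a ball of radius $h/\sigma$.}
\end{equation}
In particular $\sigma\ge2$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm, $|\cdot|_F$ for the Frobenius norm, $|S|$ for the volume of a set $S$, and $\|\cdot\|_{0,S}$ for the $L_2$ norm on $S$.

For Lam\'e coefficients $\mu>0$ and $\lambda\ge0$, the elastic energy is the symmetric bilinear form determined by
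\[
a_{LE}(u,u)=2\mu\|\eps(u)\|_{0,\Omega}^2+\lambda\|\operatorname{tr}\eps(u)\|_{0,\Omega}^2,
\qquad \eps(u)=\tfrac12(\nabla u+\nabla u^T).
\]
Since $(\operatorname{tr}Z)^2\le d\,|Z|_F^2$ for every $d\times d$ matrix $Z$,
\begin{equation}\label{eq:trace}
2\mu\|\eps(u)\|_{0,\Omega}^2\le a_{LE}(u,u)\le(2\mu+d\lambda)\|\eps(u)\|_{0,\Omega}^2 .
\end{equation}

Let $V_1$ be the space of continuous piecewise linear functions, and let $\RM$ be the space of rigid modes, that is, of affine fields with skew gradient. Let $W$ be the $L_2$-orthogonal complement of $\RM$ in $V_1^d$. The discrete pure traction problem is $A_{LE}u=f$, where $A_{LE}:W\to W'$ is the operator of the form $a_{LE}$.

A field $u\in W$ with $\eps(u)=0$ is zero. Indeed, on each element $u$ is a rigid mode. Two rigid modes that agree on a face are equal, because a skew matrix of rank at most one vanishes. As $\Omega$ is connected, $u\in\RM\cap W=\{0\}$.

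\section{The GFEM space}

Let $x_i$ be the mesh vertices and $\phi_i$ the nodal basis of $V_1$. The GFEM enrichment functions are the components of $\phi_i(x)(x-x_i)/h$. Taking the nodal values of $u\in V_1^d$ as their coefficients gives a scalar function $u_G=\Pi_Gu$:
\begin{equation}\label{eq:uG}
h\,u_G(x)=\sum_i\langle u(x_i),x-x_i\rangle\phi_i(x)
=\langle u(x),x\rangle-\sum_i\langle u(x_i),x_i\rangle\phi_i(x).
\end{equation}
The first sum shows that $u_G$ is continuous and piecewise quadratic, vanishes at every vertex, and does not depend on the choice of Cartesian coordinates. We set
\[
V^G=\Pi_G(V_1^d),\qquad a(v,w)=\int_\Omega\langle\nabla v,\nabla w\rangle\,dx .
\]

\subsection{Spectral Equivalence}

Fix an element $T$ and let $Z$ be the constant value of $\eps(u)$ on it. On $T$ the quadratic part of $\langle u(x),x\rangle$ is $\langle(\nabla u)x,x\rangle=\langle Zx,x\rangle$, and the last sum in~\eqref{eq:uG} is affine. So there is an affine function $\ell$, with gradient $b$, such that
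\begin{equation}\label{eq:local}
h\,u_G=\langle Zx,x\rangle-\ell(x),\qquad h\,\nabla u_G=2Zx-b\qquad\text{on }T.
\end{equation}

\begin{lemma}\label{lem:equiv}
Assume~\eqref{eq:mesh}. For all $u\in V_1^d$ and $T\in\mathcal{T}_h$,
\[
\frac{4}{(d+2)\sigma^{d+2}}\,\|\eps(u)\|_{0,T}^2\le\|\nabla u_G\|_{0,T}^2\le4\sigma^2\|\eps(u)\|_{0,T}^2 .
\]
\end{lemma}

\begin{proof}
Put the origin at the center of a ball $K\subset T$ of radius $\rho=h/\sigma$. Then $|x|\le h$ on $T$, and hence $|T|\le\sigma^d|K|$.

The cross term in $|2Zx-b|^2$ is odd, and $\int_Kxx^T\,dx=\frac{\rho^2|K|}{d+2}I$. Therefore
\[
h^2\|\nabla u_G\|_{0,T}^2\ge\int_K|2Zx-b|^2\,dx\ge4\int_K|Zx|^2\,dx=\frac{4\rho^2|K|}{d+2}\,|Z|_F^2 ,
\]
which gives the lower bound.

Since $u_G$ vanishes at the vertices of $T$, we have $|\ell|\le h^2|Z|_F$ at the vertices, and so on all of $T$. The oscillation of $\ell$ on $K$ is $2\rho|b|$, whence $|b|\le\sigma h|Z|_F$. Thus $|\nabla u_G|\le(2+\sigma)|Z|_F\le2\sigma|Z|_F$ on $T$, which gives the upper bound.
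\end{proof}

By the upper bound, $\Pi_G$ annihilates $\RM$. By the lower bound, $a(u_G,u_G)>0$ for every nonzero $u\in W$. Hence $\Pi_G:W\to V^G$ is a bijection.

\section{Preconditioning for Linear Elasticity}

Let $V_q$ be the space of continuous piecewise quadratics modulo constants. We represent each class by its member that vanishes at the vertex $x_1$. Then $V^G\subset V_q$, and $a$ is an inner product on $V_q$, with operator $A_q:V_q\to V_q'$. Let $P:V_q\to V^G$ be the $a$-orthogonal projection. It is the Hilbert adjoint of the inclusion, written $\Pi_q^\dag$ in~\cite{BC}. The preconditioner of Brannick and Cho is
\[
B=\tPi A_q^{-1}\tPi^*:W'\to W,\qquad\text{where}\quad\tPi=\Pi_G^{-1}P:V_q\to W
\]
and $\tPi^*$ is the dual map. As usual, $\kappa$ denotes the ratio of the largest to the smallest eigenvalue.

\begin{theorem}\label{thm:main}
If the mesh satisfies~\eqref{eq:mesh}, $\mu>0$ and $\lambda\ge0$, then
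\[
\kappa(BA_{LE})\le(d+2)\,\sigma^{d+4}\Big(1+\frac{d\lambda}{2\mu}\Big).
\]
\end{theorem}

\begin{proof}
Given $f\in W'$, let $z\in W$ solve $a(z_G,w_G)=f(w)$ for all $w\in W$. For every $v\in V_q$,
\[
f(\tPi v)=a(z_G,Pv)=a(z_G,v).
\]
This says that $A_q^{-1}\tPi^*f=z_G$, so $Bf=\tPi z_G=z$.

Consequently, $BA_{LE}u=\theta u$ means that $a_{LE}(u,w)=\theta\,a(u_G,w_G)$ for all $w\in W$. The extreme eigenvalues are therefore the extreme values of
\begin{equation}\label{eq:R}
R(u)=\frac{a_{LE}(u,u)}{\|\nabla u_G\|_{0,\Omega}^2},\qquad 0\ne u\in W.
\end{equation}
By~\eqref{eq:trace} and Lemma~\ref{lem:equiv}, summed over the elements,
\[
\frac{2\mu}{4\sigma^2}\le R(u)\le\frac{(2\mu+d\lambda)(d+2)\sigma^{d+2}}{4}.\qedhere
\]
\end{proof}

The case $\mu=\frac12$, $\lambda=0$ is the estimate $\kappa(BA_W)\lesssim1$ of~\cite[(12)]{BC}. The general case is the estimate written there as $\kappa(BA_{LE})\lesssim\lambda$, in which $\lambda$ must be read as $1+\lambda$ because $\kappa\ge1$.

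The algorithm in~\cite{BC} allows an approximate inverse $B_q$ of $A_q$. Suppose that $B_q$ is symmetric and that $\beta_0A_q^{-1}\le B_q\le\beta_1A_q^{-1}$ as quadratic forms, with $\beta_0>0$. Evaluating these forms at $\tPi^*f$ gives $\beta_0B\le\tPi B_q\tPi^*\le\beta_1B$. So the theorem holds for $\tPi B_q\tPi^*$ with an extra factor $\beta_1/\beta_0$.

\section{Comparison with numerical experiments}

The constant in Theorem~\ref{thm:main} is not optimized. On a given element, however, \eqref{eq:local} can be integrated exactly, and one can bound the global eigenvalues by the local ones, as in~\cite{Wathen}. We do this for right isosceles triangles, the elements used in the experiments of~\cite{BC}.

\begin{proposition}\label{prop:exact}
Divide the unit square into $N\times N$ equal squares and cut each of them along one diagonal. Let $\mu>0$, $\lambda\ge0$ and $m=1+\lambda/\mu$. Then
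\[
\kappa(BA_{LE})\le\kappa_*:=\frac{\big(2m+1+\sqrt{4m^2+1}\,\big)^2}{4m}.
\]
If all the diagonals are parallel, equality holds for every $N\ge1$.
\end{proposition}

\begin{proof}
The value of $h$ in~\eqref{eq:uG} affects $R$ only through a constant factor, so we may take $h=1/N$ there. On a triangle $T$, choose Cartesian coordinates in which the vertices are $(0,0)$, $(h,0)$, $(0,h)$, and write
\[
Z=\begin{pmatrix}t+r&s\\ s&t-r\end{pmatrix}.
\]
Since $u_G$ vanishes at the vertices, $b=h(t+r,\,t-r)$ in~\eqref{eq:local}. At the edge midpoints $\nabla u_G$ thus takes the values $(0,s-t+r)$, $(s-t-r,0)$ and $(s,s)$. The edge midpoint rule is exact for quadratics, so
\[
\|\nabla u_G\|_{0,T}^2=\tfrac23|T|\big(r^2+s^2+(s-t)^2\big).
\]
The contribution of $T$ to $a_{LE}(u,u)$ is $4\mu|T|(r^2+s^2+mt^2)$.

The eigenvalues of the form $r^2+s^2+mt^2$ relative to $r^2+s^2+(s-t)^2$ are $1$ and the roots $\theta_\pm$ of
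\[
\det\begin{pmatrix}1-2\theta&\theta\\ \theta&m-\theta\end{pmatrix}=\theta^2-(2m+1)\theta+m .
\]
This polynomial is positive at $0$ and negative at $1$, so $0<\theta_-<1<\theta_+$. Summing over the elements gives $6\mu\theta_-\le R(u)\le6\mu\theta_+$, and $\theta_+/\theta_-=\theta_+^2/m=\kappa_*$.

If the diagonals are parallel, the local frames can be chosen equal up to a rotation by $\pi$. A constant strain $Z$ then has the same $(r,s,t)$ on all triangles. Every constant strain occurs in $W$: subtract from $Zx$ its $L_2$ projection onto $\RM$. Hence both bounds on $R$ are attained.
\end{proof}

For $\mu=\frac12$ we get $\kappa_*=8\lambda+6+O(1/\lambda)$ as $\lambda\to\infty$, so the linear growth in Theorem~\ref{thm:main} cannot be improved. Table~\ref{tab} compares $\kappa_*$ with the conjugate gradient estimates of Brannick and Cho. We have run no new experiments.

\begin{table}[h]
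\begin{center}
{\small
\begin{tabular}{|c||c|c|c|c|c|c|c|c|}
\hline
$\lambda$&0&1&5&10&50&100&500&1000\\
\hline\hline
$\kappa_*$&6.854&14.26&46.07&86.04&406.0&806.0&4006&8006\\
\hline
reported&6.71&14.2&46.0&86.0&406&806&4.01e+3&8.01e+3\\
\hline
\end{tabular}}
\end{center}
\caption{The value $\kappa_*$ for $\mu=\frac12$, and the largest estimate reported, to three digits, in~\cite[Tables~2--5]{BC}.}\label{tab}
\end{table}

\section{Concluding remarks}

On quasi-uniform meshes, the mesh independence of the Brannick--Cho preconditioner follows from one local formula, $h\nabla u_G=2\eps(u)x-b$, and from the fact that applying $B$ amounts to solving the GFEM problem. Like the result of~\cite{BC}, Theorem~\ref{thm:main} concerns the condition number. It makes no claim about the cost of applying $B$, whose definition involves the global projection $P$.

\end{document}
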